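# Unit Selection with Causal Diagram: A Proof from One Individual

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit selection asks which individuals should be offered a treatment when the payoff depends on how they would respond both with it and without it. Li and Pearl bounded the average payoff from experimental and observational data, and showed that covariates unaffected by the treatment narrow the bounds. This paper gives a short, self-contained proof of their theorem. Each bound is built from a list of four terms. For a single individual, the last two terms of each list are the first two in some order, and both bounds are exact. Averaging then yields the theorem and the narrowing in one chain of inequalities.

## Introduction

A retailer who issues a coupon, or a physician who prescribes a drug, wants to reach the people whose outcome the action would change for the better. Such people cannot be recognized directly, because each is observed under only one treatment. Li and Pearl (2019) expressed the value of selecting a population by a benefit function and bounded it using experimental and observational data. They later narrowed the bounds with covariates and a causal diagram (Li and Pearl 2021). The main result of the latter paper, its Theorem 1, is our subject.

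That theorem rests on the bounds for the probability of necessity and sufficiency (PNS), which Tian and Pearl (2000) found by linear programming and Li and Pearl (2019) proved analytically. Kuroki and Cai (2011) and Mueller, Li, and Pearl (2021) averaged the PNS bounds over strata. Deja (2026) used convexity to show that finer strata never give wider bounds, taking the validity of the PNS bounds as an input. The simplest earlier derivation of that input known to us is due to Dawid and Senn (2023), who apply the Fréchet bounds separately to the individuals who would choose each treatment.

Imagine a population of one person. Every probability in the bounds is then 0 or 1, and the lower and upper bounds both turn out to equal that person's benefit. Pooling people into strata can only loosen the bounds, because a maximum of averages is at most the average of the maxima, and the reverse holds for minima. Pooling the strata can only loosen them again.

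In this paper, we turn this observation into a proof. The first pooling shows that the bounds are valid, and the second shows that they are at least as narrow as the bounds without covariates. No earlier bound or lemma is assumed.

## Preliminaries

In this section, we fix the notation. The treatment $X$ and the outcome $Y$ are binary variables of a structural causal model with diagram $G$. We code $x=y=1$ and $x'=y'=0$. The event $Y_x=y$ is written $y_x$, and similarly for other values and variables. Such a model satisfies *consistency*: when $X=t$, every variable $V$ equals $V_t$.

Selecting a complier, an always-taker, a never-taker, or a defier pays $\beta,\gamma,\theta$, or $\delta$, respectively. For a population $C=c$ of positive probability, the benefit function is

$$
f(c)=\beta P(y_x,y'_{x'}|c)+\gamma P(y_x,y_{x'}|c)+\theta P(y'_x,y'_{x'}|c)+\delta P(y'_x,y_{x'}|c).
$$

Put

$$
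\sigma=\beta-\gamma-\theta+\delta,\qquad W=(\gamma-\delta)P(y_x|c)+\delta P(y_{x'}|c)+\theta P(y'_{x'}|c).
$$

For an event $e$ of positive probability, put

$$
\lambda(e)=\max\left\{\begin{array}{c}0,\\ P(y_x|e)-P(y_{x'}|e),\\ P(y|e)-P(y_{x'}|e),\\ P(y_x|e)-P(y|e)\end{array}\right\},
$$

$$
\mu(e)=\min\left\{\begin{array}{c}P(y_x|e),\\ P(y'_{x'}|e),\\ P(y,x|e)+P(y',x'|e),\\ P(y_x|e)-P(y_{x'}|e)+P(y,x'|e)+P(y',x|e)\end{array}\right\}.
$$

Each theorem below supplies numbers $L$ and $U$ such that

$$
\begin{aligned}
W+\sigma U\le f(c)\le W+\sigma L&\qquad\text{if }\sigma\le0,\\
W+\sigma L\le f(c)\le W+\sigma U&\qquad\text{if }\sigma\ge0.
\end{aligned}\tag{1}
$$

The bounds of Li and Pearl (2019) correspond to $L=\lambda(c)$ and $U=\mu(c)$. The covariates $Z$ are discrete, and strata of probability zero are omitted in Theorem 1. In Theorems 2 and 3, the displayed conditional probabilities are assumed to be defined.

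## Bounds with Causal Diagrams

This section states the three theorems of Li and Pearl (2021), with their numbering. Complete proofs are in the appendix.

### Causal Diagram with Non-descendant Covariates

**Theorem 1.** *Suppose that no variable in $Z\cup C$ is a descendant of $X$ in $G$. Then (1) holds with*

$$
L=\sum_z\lambda(z,c)P(z|c),\qquad U=\sum_z\mu(z,c)P(z|c).
$$

*Moreover, $\lambda(c)\le L\le U\le\mu(c)$, so these bounds lie within the bounds that ignore $Z$.*

The graphical condition makes the bounds computable from data. Setting $X$ leaves $Z$ and $C$ unchanged, so $P(y_x|z,c)$ is the experimental quantity $P(y|do(x),z,c)$, and likewise for $x'$. The inequalities themselves need only consistency.

### Causal Diagram with Mediators

Our simplification concerns Theorem 1. We include its two companions to show that they too can be proved without imported lemmas. In both, $z$ and $z'$ range over the values of $Z$.

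#### Partial Mediators

**Theorem 2.** *Suppose that no variable in $C$ is a descendant of $X$. Suppose also that $Y_x\perp\!\!\!\perp (X,Z_{x'})\mid Z_x,C$, and that the same holds with $x$ and $x'$ exchanged. Then (1) holds with $L=\lambda(c)$ and*

$$
U=\min\Big\{\mu(c),\ \sum_{z}\sum_{z'}\min\{P(y|z,x,c),P(y'|z',x',c)\}\,\min\{P(z_x|c),P(z'_{x'}|c)\}\Big\}.
$$

#### Pure Mediators

**Theorem 3.** *Suppose that $G$ consists of $X\to Z\to Y$ and possibly arrows from $C$ into $X$, $Z$, and $Y$, with no unobserved confounders. Then (1) holds with $L=\lambda(c)$ and*

$$
U=\min\Big\{\mu(c),\ \sum_{z}\sum_{z'\ne z}\min\{P(y|z,c),P(y'|z',c)\}\,\min\{P(z|x,c),P(z'|x',c)\}\Big\}.
$$

## Example

In this section, we illustrate the two poolings. A shop has eight customers, two of each response type. Within each type, one customer chooses to take a coupon ($X=1$) and the other does not. The table gives the four terms of $\lambda$ and of $\mu$ for each customer alone.

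| Type | $X$ | Terms of $\lambda$ | Terms of $\mu$ |
|---|---|---|---|
| Complier | 1 | $(0,1,1,0)$ | $(1,1,1,1)$ |
| Complier | 0 | $(0,1,0,1)$ | $(1,1,1,1)$ |
| Always-taker | 1 | $(0,0,0,0)$ | $(1,0,1,0)$ |
| Always-taker | 0 | $(0,0,0,0)$ | $(1,0,0,1)$ |
| Never-taker | 1 | $(0,0,0,0)$ | $(0,1,0,1)$ |
| Never-taker | 0 | $(0,0,0,0)$ | $(0,1,1,0)$ |
| Defier | 1 | $(0,-1,-1,0)$ | $(0,0,0,0)$ |
| Defier | 0 | $(0,-1,0,-1)$ | $(0,0,0,0)$ |

In each row, the maximum of the first list equals the minimum of the second. The common value is 1 for compliers and 0 otherwise.

Let the benefit vector be $(4,-1,-1,-1)$, so that $W=-1$ and $\sigma=5$. Suppose that age separates the first four customers from the last four. Averaging within the age groups gives $L=U=1/4$, and hence $f(c)=1/4$. Averaging over all eight gives $\lambda(c)=0$ and $\mu(c)=1/2$, and hence only $-1\le f(c)\le 3/2$.

## Discussion

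In this section, we compare the proof with earlier ones.

Li and Pearl (2021) use four lemmas for Theorem 1. Two are imported: the PNS bounds, and an identity relating compliers to defiers. The third stratifies the PNS bounds and compares the result with the unstratified bounds term by term. The fourth rewrites $f(c)$. Here Lemma 4 and one chain of inequalities replace the imported bounds, the stratification, and the comparison. Their formula for $f(c)$ is checked on the four response types, which removes the need for the other imported lemma.

Dawid and Senn (2023, Section 5) reach the PNS bounds in three steps:

1. They parametrize the joint distribution of $(Y_x,Y_{x'})$ and bound its free parameter.
2. They identify the distribution of each potential outcome among those who would choose each treatment, assuming $0<P(x)<1$.
3. They average the bounds of the two groups, obtaining sums of absolute values.

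To obtain Theorem 1, one must still convert these sums into the four-term lists, stratify on $Z$, and pass to $f(c)$. Ge and Díaz (2026) give a covariate-conditional form of the bounds and prove its equivalence with the Tian–Pearl form. Shu and Li (2026) also argue within treatment groups, for multi-valued variables.

Our split into $X=1$ and $X=0$ is the one Dawid and Senn use. The saving comes from making it before any probability is taken. The split then merely reorders two entries of a list, so there is no joint distribution to parametrize, nothing to identify within a treatment group, and no formula to convert. No positivity assumption on $X$ is needed, and validity and narrowing follow from the same inequality. Some of the longer arguments also establish sharpness of the PNS bounds, which Theorem 1 does not assert and we do not prove.

The other ingredients also have precedents. Averaging inequalities between indicators is a classical method, dual to the linear program (Hailperin 1965). Convexity explains the narrowing in Deja (2026, Proposition 1) and in Demuru, Musio, and Dawid (2026, Section 4.3). Sarvet and Stensrud (2023) read lower-bound terms as contrasts between treatment regimes, including the factual one. Dawid and Senn (2023, Remark 2) note that the bounds meet when a covariate predicts a potential outcome with certainty. Our contribution is to verify exactness for one individual directly on the four-term lists, and to derive the theorem from it.

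## Conclusion

We proved Li and Pearl's bounds with non-descendant covariates, together with their containment in the bounds without covariates, from consistency and averaging alone. The bounds are exact for each individual, and all of their width comes from averaging before taking the maximum or the minimum.

## Appendix

### Proof of Theorems

Write $A=Y_x$ and $B=Y_{x'}$. Let $K=A(1-B)$ be the indicator of a complier, and let $M$ be the indicator of $X=Y$. Define the random lists

$$
\ell=(0,\ A-B,\ Y-B,\ A-Y),\qquad u=(A,\ 1-B,\ M,\ A-B+1-M).
$$

Their entrywise expectations are the terms that define $\lambda$ and $\mu$. That is, $\lambda(e)=\max E[\ell|e]$ and $\mu(e)=\min E[u|e]$.

**Lemma 4.** *For every individual, $\max\ell=K=\min u$.*

*Proof.* If $X=1$, then $Y=M=A$, and the last two entries of each list repeat the first two in some order. If $X=0$, then $Y=B$ and $M=1-B$, and the same is true. Hence $\max\ell=\max\{0,A-B\}$ and $\min u=\min\{A,1-B\}$. Both equal 1 when $(A,B)=(1,0)$ and 0 otherwise. ∎

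**Proof of Theorem 1.** A maximum of averages is at most the average of the maxima, and the reverse holds for minima. Applying this across the strata and then within them, and using Lemma 4, gives

$$
\lambda(c)\ \le\ L\ \le\ E[\max\ell\,|c]\ =\ E[K|c]\ =\ E[\min u\,|c]\ \le\ U\ \le\ \mu(c).\tag{2}
$$

The variable $(\gamma-\delta)A+\delta B+\theta(1-B)+\sigma K$ takes the values $\beta,\gamma,\theta,\delta$ at $(A,B)=(1,0),(1,1),(0,0),(0,1)$, respectively. It is therefore the individual's benefit, and taking expectations gives

$$
f(c)=W+\sigma E[K|c].\tag{3}
$$

Multiplying (2) by $\sigma$ and adding $W$ proves (1). ∎

For the mediator theorems, (3) still holds, and (2) with no covariates gives $\lambda(c)\le E[K|c]\le\mu(c)$. It remains to bound $E[K|c]$ by the double sums. For this step we follow Mueller, Li, and Pearl (2021) and Li and Pearl (2021).

Let $s$ denote the event $(z_x,z'_{x'},c)$. Then $E[K|c]$ is the sum of $E[K|s]P(s|c)$ over the pairs $(z,z')$ with $P(s)>0$. Since $K=\min\{A,1-B\}$, each such pair satisfies

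$$
E[K|s]\,P(s|c)\le\min\{P(y_x|s),P(y'_{x'}|s)\}\,\min\{P(z_x|c),P(z'_{x'}|c)\}.\tag{4}
$$

Pairs with $P(s)=0$ add only nonnegative terms to the double sums.

**Proof of Theorem 2.** Using the assumed independence twice and then consistency,

$$
P(y_x|s)=P(y_x|z_x,c)=P(y_x|z_x,x,c)=P(y|z,x,c).
$$

In the same way, $P(y'_{x'}|s)=P(y'|z',x',c)$. Substitute these into (4) and sum. ∎

**Proof of Theorem 3.** The diagram gives $Y=g(Z,C,\varepsilon)$ and $Y_t=g(Z_t,C,\varepsilon)$ for $t\in\{x,x'\}$, where the disturbance $\varepsilon$ is independent of $(C,Z,Z_x,Z_{x'})$.

If $z=z'$, then $A=B$ on $s$, so $E[K|s]=0$. For the other pairs,

$$
P(y_x|s)=P\big(g(z,c,\varepsilon)=y\big)=P(y|z,c),
$$

and likewise $P(y'_{x'}|s)=P(y'|z',c)$. Given $C$, the variables $X$ and $Z_t$ are functions of independent disturbances. Consistency therefore gives $P(z_x|c)=P(z|x,c)$ and $P(z'_{x'}|c)=P(z'|x',c)$. Substitute these into (4) and sum over $z'\ne z$. ∎
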